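# Randomly colouring triangle-free graphs of large maximum degree: a proof by counting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a theorem of Dyer and Frieze. Let $\beta\approx1.763$ satisfy $\beta=e^{1/\beta}$, and fix $\epsilon>0$. If an $n$-vertex graph has maximum degree $\Delta\ge c_1\ln n$ and girth at least $c_2\ln\Delta$, where $c_1,c_2$ are large enough in terms of $\epsilon$, then the Glauber dynamics with $q\ge(\beta+\epsilon)\Delta$ colours mixes in $O(n\ln n)$ steps. Like the proof of Hayes and Vigoda, ours uses the girth only to exclude triangles. Unlike theirs, it needs no concentration inequality and no exceptional set of colourings. An exact counting identity takes their place.

## 1 Introduction

A standard way to sample a proper $q$-colouring of a graph is to recolour random vertices until the starting point is forgotten. Jerrum [9] proved that this takes polynomial time when $q>2\Delta$, where $\Delta$ is the maximum degree, and Vigoda [12] did so for $q>11\Delta/6$. Dyer and Frieze [2] went below this ratio for graphs of large degree and girth, reaching the solution $\beta\approx1.763$ of $\beta=e^{1/\beta}$. Our purpose is to give a simpler proof of their theorem.

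Let $G=(V,E)$ have $n\ge2$ vertices, and let $\pi$ be the uniform distribution on its proper colourings with colours $1,\dots,q$. A colour is *available* at $v$ if it does not occur on the neighbourhood $\mathcal N(v)$. One step of the heat bath *Glauber dynamics* picks a uniformly random vertex and gives it a uniformly random available colour. The transition matrix is symmetric, so $\pi$ is stationary. We prove the theorem in the following form.

**Theorem 1.1** *Let $0<\epsilon\le1$. Suppose that $G$ is triangle-free, $\Delta\ge200\epsilon^{-2}\ln n$ and $q\ge(\beta+\epsilon)\Delta$. Then, from any proper colouring, the Glauber dynamics is within variation distance $e^{-1}$ of $\pi$ after at most $32\epsilon^{-1}n\ln n$ steps.*

Theorem 1.1 of [2] asserts a bound of $\lambda(\epsilon)n\ln n$ steps when $q\ge(\beta+\epsilon)\Delta$, $\Delta\ge\xi_1(\epsilon)\ln n$ and the girth is at least $\xi_2(\epsilon)\ln\Delta$. To deduce it, we may assume $\epsilon\le1$ and take $\lambda=32/\epsilon$, $\xi_1=200/\epsilon^2$ and $\xi_2=1$. The girth is then at least $\ln(200\ln2)>4$, so there are no triangles.

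**Earlier proofs:** Dyer and Frieze show that, after a burn-in period, the dynamics leaves many colours available at every vertex. Hayes [5] reduced their girth requirement to five. The simplest proof we know of is that of Hayes and Vigoda [6], who obtained Theorem 1.1 with different constants. They couple the dynamics with a stationary copy, so that only a uniformly random colouring has to be studied. They then

(a) bound the conditional mean number of colours available at $v$, for every colouring outside $\mathcal N(v)$;

(b) use concentration for Lipschitz functions of independent variables, and a union bound, to show that almost every colouring has many available colours at all vertices;

(c) prove a convergence theorem for couplings which contract outside a small exceptional set.

Much stronger results are now known. Boban, Chen, Feng, Guo, Liu, Liu, Yang and Zhang [1] prove $O(n\ln n)$ mixing on all graphs with $q\ge(1+\delta)\Delta$ and $\Delta\ge\Delta_0(\delta)$, by a far longer argument.

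**The present proof:** Goldberg, Martin and Paterson [4] needed only bounds in expectation to prove spatial mixing at the ratio $\beta$. It is remarked in [6] that bounds holding with high probability appear essential for the dynamics. We show that an expectation bound is a sufficient input here too, if it is applied to subgraphs of $G$.

The reason is that the coupling depends only on sums of *reciprocals* of numbers of available colours. Over an independent set, the mean of a product of these reciprocals is exactly a ratio of numbers of colourings (Lemma 2.1). So the moments of each sum can be bounded just by multiplying out, and Hölder's inequality then makes the expected distance contract until it is small. This replaces (b) and (c). It also reduces (a) to an unconditional estimate, which by symmetry concerns a single colour. The only tools we quote are the coupling inequality and the inequalities of Jensen and Hölder.

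The coupling is Jerrum's [9]. The use of a stationary copy, and the one-sided bound (5), are from [6]. Lemma 3.1 is a one-colour form of the convexity argument in [2, 6]. Comparing numbers of colourings by deleting vertices is the basis of Rosenfeld's counting method [11], which Hurley and Pirot [7] and Martinsson [10] applied to triangle-free graphs. Bounding a moment one factor at a time is a standard device; see, for example, [8]. What we believe to be new is the use of Lemma 2.1 to control the coupling.

Sections 2–5 contain the whole proof. Sections 6 and 7, which it does not need, adapt it to graphs with few triangles and to random graphs.

## 2 Basic count

In sections 2–5 we assume the hypotheses of Theorem 1.1. Since $\epsilon\Delta\ge200\ln2$ and $3/2<\beta<2$, they give
$$q\ge\beta(\Delta+2),\qquad q-\Delta\ge q/3\ge\Delta/2. \tag{1}$$

Write $Z(H)$ for the number of proper $q$-colourings of a graph $H$, with $Z(H)=1$ if $H$ has no vertices. For a colouring $X$ of $G$, let $a_v(X)$ be the number of colours available at $v$. By (1), $a_v(X)\ge q/3$. Throughout, $W$ has distribution $\pi$.

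**Lemma 2.1** *If $S\subseteq V$ is an independent set, then*
$$\mathbf E\Big[\prod_{v\in S}\frac1{a_v(W)}\Big]=\frac{Z(G-S)}{Z(G)}.$$

**Proof:** A proper colouring of $G-S$ determines $a_v$ for every $v\in S$, and has exactly $\prod_{v\in S}a_v$ proper extensions to $G$. Together these extensions contribute $1/Z(G)$ to the expectation. □

## 3 Lower bounding $Z(H)/Z(H-v)$

**Lemma 3.1** *If $H$ is an induced subgraph of $G$ and $v$ is a vertex of $H$, then $Z(H)\ge(q/\beta)\,Z(H-v)$.*

**Proof:** Let $N$ be the neighbourhood of $v$ in $H$, and let $Y$ be a uniformly random proper colouring of $H-v$. By symmetry among the colours,
$$\frac{Z(H)}{Z(H-v)}=q\Pr\big(1\notin Y(N)\big).$$

Condition on the colours outside $N$. Since $N$ spans no edge, the colours $Y(w)$ $(w\in N)$ become independent. Each is uniform on at least $q-\Delta+1$ colours, because $w$ has degree at most $\Delta-1$ in $H-v$.

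Let $p_w$ be the conditional probability that $Y(w)=1$. Then $\mathbf E[p_w]=1/q$ by symmetry. Also $p_w\le1/(q-\Delta+1)$, so $1/(1-p_w)\le1+2/\Delta$ by (1). Using $1-p\ge e^{-p/(1-p)}$, then Jensen's inequality, and then (1),
$$\Pr\big(1\notin Y(N)\big)=\mathbf E\Big[\prod_{w\in N}(1-p_w)\Big]\ge\mathbf E\Big[e^{-(1+2/\Delta)\sum_{w}p_w}\Big]\ge e^{-(\Delta+2)/q}\ge e^{-1/\beta}=\frac1\beta. \tag{2}$$
□

Deleting the vertices of an independent set $S$ one at a time, we obtain from Lemmas 2.1 and 3.1
$$\mathbf E\Big[\prod_{v\in S}\frac1{a_v(W)}\Big]\le\Big(\frac\beta q\Big)^{|S|}. \tag{3}$$

## 4 Moments

The rate at which a disagreement at $u$ spreads to its neighbours will be bounded by
$$R_u(W)=\sum_{v\in\mathcal N(u)}\frac1{a_v(W)}.$$

**Lemma 4.1** *Let $k$ be a positive integer and $\rho=(\beta\Delta+3k)/q$. Then $\mathbf E[R_u(W)^k]\le\rho^k$ for every $u\in V$.*

**Proof:** Multiplying out,
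$$\mathbf E[R_u(W)^k]=\sum_{v_1,\dots,v_k\in\mathcal N(u)}\mathbf E\Big[\prod_{i=1}^k\frac1{a_{v_i}(W)}\Big].$$
Give $v_i$ weight $3/q$ if it repeats an earlier vertex of the sequence, and weight $\beta/q$ otherwise. Each repeated factor is always at most $3/q$. The distinct vertices lie in $\mathcal N(u)$, so they form an independent set and (3) applies to them. Hence each expectation on the right is at most the product of the $k$ weights.

Whatever $v_1,\dots,v_{i-1}$ are, the weights of the choices for $v_i$ total at most $\Delta\beta/q+3k/q=\rho$. Now sum over $v_k,v_{k-1},\dots,v_1$ in that order. □

## 5 Convergence of the dynamics

Put $\alpha=\epsilon/12$ and $k=\lceil\alpha^{-1}\ln(en)\rceil$. As $n\ge2$, we have $\ln(en)\le\frac52\ln n$, and so $k\le32\epsilon^{-1}\ln n\le\epsilon\Delta/6$. Therefore
$$\rho\le\frac{\beta+\epsilon/2}{\beta+\epsilon}\le1-2\alpha,\qquad\text{and hence}\qquad\rho\,(en)^{1/k}\le(1-\alpha)^2e^{\alpha}\le1-\alpha. \tag{4}$$
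We show that $kn$ steps suffice.

Run two copies $X_t,W_t$ of the dynamics, with $X_0$ arbitrary and $W_0$ drawn from $\pi$. Then every $W_t$ has distribution $\pi$. Let $D_t$ be the set of vertices at which the copies differ, and let $h_t=\mathbf E[|D_t|]$.

At each step both copies pick the same vertex $v$. If $A$ and $B$ are the sets of colours available at $v$ in $X_t$ and $W_t$, each colour of $A\cap B$ is given to $v$ in both copies with probability $1/\max\{|A|,|B|\}$. The remaining probability is coupled arbitrarily. In particular, the copies stay equal once they meet.

Each colour in $A\setminus B$ is $W_t(u)$ for some $u\in\mathcal N(v)\cap D_t$, and each colour in $B\setminus A$ is $X_t(u)$ for some such $u$. So the new colours of $v$ differ with probability
$$1-\frac{|A\cap B|}{\max\{|A|,|B|\}}=\frac{\max\{|A\setminus B|,|B\setminus A|\}}{\max\{|A|,|B|\}}\le\frac{|\mathcal N(v)\cap D_t|}{a_v(W_t)}. \tag{5}$$
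The right side sums over $v\in V$ to $\sum_{u\in D_t}R_u(W_t)$. Since each vertex is picked with probability $1/n$,
$$h_{t+1}\le\Big(1-\frac1n\Big)h_t+\frac1n\,\mathbf E\Big[\sum_{u\in D_t}R_u(W_t)\Big]. \tag{6}$$
Apply Hölder's inequality to the product $\mathbf 1_{u\in D_t}\cdot R_u(W_t)$, over the sum and the expectation together. By Lemma 4.1,
$$\mathbf E\Big[\sum_{u\in D_t}R_u(W_t)\Big]\le h_t^{1-1/k}\Big(\sum_{u\in V}\mathbf E[R_u(W_t)^k]\Big)^{1/k}\le\rho\,n^{1/k}h_t^{1-1/k}.$$
If $h_t>e^{-1}$, this is at most $\rho\,(en)^{1/k}h_t\le(1-\alpha)h_t$ by (4). Then (6) gives
$$h_{t+1}\le(1-\alpha/n)\,h_t.$$

Now $h_0\le n$ and $n(1-\alpha/n)^{kn}\le ne^{-\alpha k}\le e^{-1}$, so $h_t\le e^{-1}$ for some $t\le kn$. For every $s\ge t$, the coupling inequality yields
$$\mathrm{d_{TV}}(\mathcal L(X_s),\pi)\le\Pr(X_s\ne W_s)\le\Pr(X_t\ne W_t)\le h_t\le e^{-1}.$$
Since $kn\le32\epsilon^{-1}n\ln n$, Theorem 1.1 is proved. □

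## 6 Graphs with few triangles

Theorem 1.1 remains true if "triangle-free" is weakened to "every vertex lies in at most $c$ triangles", where $c\le\epsilon\Delta/250$. (Frieze and Vera [3] treat a wider class of locally sparse graphs.) Every neighbourhood now becomes independent when at most $c$ of its vertices are set aside. There are two changes to the proof.

(a) In Lemma 3.1, apply the argument for (2) to the independent part of $N$. Each vertex set aside has colour 1 with probability $1/q$, so $Z(H)/Z(H-v)\ge q/\beta-c$. Thus (3) holds with $1/(q/\beta-c)$ in place of $\beta/q$.

(b) In Lemma 4.1, give weight $3/q$ to repeats and to vertices set aside, and weight $1/(q/\beta-c)$ to the rest. Since $2q/\beta\ge2\Delta\ge\beta\Delta+2c$, we have $\Delta/(q/\beta-c)\le(\beta\Delta+2c)/q$. So the lemma holds with $\rho=(\beta\Delta+5c+3k)/q$.

For the $k$ of section 5, we have $5c+3k\le0.02\epsilon\Delta+0.48\epsilon\Delta=\epsilon\Delta/2$. Hence (4) still holds, and the rest of that section is unchanged.

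## 7 Random graphs

Fix $0<\epsilon\le1$, and consider $G(n,p)$ with $np\ge201\epsilon^{-2}\ln n$ and $np=o(n^{1/6})$. The expected number of pairs of distinct triangles with a common vertex is $O(n^5p^6+n^4p^5)=o(1)$. By Chebyshev's inequality, the average degree is $(1+o(1))np$ with probability tending to 1.

So, with probability tending to 1, we have $\Delta\ge200\epsilon^{-2}\ln n$ and section 6 applies with $c=1$. The conclusion of Theorem 1.1 then holds for every $q\ge(\beta+\epsilon)\Delta$.
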